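# A cubic law for the excess error of functional distance-weighted discrimination

Claude

*Autonomous unpublished manuscript*

**Summary.** The functional distance-weighted discrimination (DWD) classifier has been observed to come very close to the Bayes error on data from a functional logistic model. Yet the DWD loss does not match that model, and the classifier is in general not consistent for it. We determine how much is lost. Suppose that the covariates have a log-concave law, the classes are not extremely unbalanced and the Bayes error is $R$. We show that the limiting error is at most $R+CR^3$, with a constant that is free of the dimension, the DWD exponent $q$ and the link function. The power three cannot be improved for any $q$. For smooth covariate laws we find the exact order of the excess error. It changes form at $q=1$ and $q=3$ and then stays at $R^7$, except at a single exponent $q^*$ where it is smaller. This exponent does not depend on the law of the covariates, and it is about $3.24$ for the logit link. Without log-concavity, the worst limiting error under the logistic model is asymptotic to $R\log(1/R)/\log\log(1/R)$.

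## 1. Introduction

In functional classification, a label is predicted from a random curve, often together with a few scalar covariates. Because a curve has infinitely many coordinates, many methods reduce it to one linear projection and classify by the sign of the resulting score. The centroid classifier of Delaigle and Hall (2012) and functional logistic regression are of this kind.

Sang, Kashlak and Kong (2021) chose the projection with the DWD loss of Marron, Todd and Ahn (2007), in the generalized form studied by Wang and Zou (2018). They penalized the slope in a reproducing kernel Hilbert space (RKHS). In their simulations the curves have independent uniform scores and the labels follow a logistic model. The errors they report are strikingly close to the Bayes error, for instance $10.2\%$ against $9.9\%$.

Their oracle inequality does not account for this. It bounds the DWD risk, and it contains an approximation term and an additive constant. The calibration theory of Bartlett, Jordan and McAuliffe (2006) does not account for it either, because the unrestricted minimizer of the DWD risk jumps across the decision boundary and cannot be approximated by linear scores. We therefore ask how far the classifier stays from the Bayes error as the sample grows, and how the answer depends on $q$.

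Two lines of earlier work are close to this question. Ruud (1983) and Li and Duan (1989) showed that a misspecified convex criterion recovers the slope up to a factor when the covariates have linear conditional means, as elliptical laws do. Uniform scores violate this condition, and the conclusion says nothing about the intercept. Lee and Wang (2015) compared the efficiency of linear large-margin classifiers for normal populations.

The second line treats arbitrary labels and measures performance against the error $R$ of the best hyperplane through the origin. Ben-David et al. (2012) showed that convex losses can fail completely for general covariates. For isotropic log-concave covariates, Frei, Cao and Gu (2021) bounded the error of logistic regression by $R^{1/2}$ up to logarithms. Ji et al. (2022) improved this to $R$ up to logarithms under a radial Lipschitz condition on the density. Diakonikolas et al. (2020) showed that adversarial labels force an error of order $R\log(1/R)$ on every convex loss. Bounds of this type thus cannot show that the ratio of the error to $R$ is near one.

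In this article we show that the ratio is $1+O(R^2)$ for every log-concave covariate law and every symmetric log-concave link, provided the classes are not extremely unbalanced. This follows from a dimension-free calibration inequality, which also covers the hinge and logistic losses. We then obtain the exact order of the excess error for smooth covariate laws and identify the exceptional exponent $q^*$. Finally we show that both the power three and the log-concavity assumption are essential.

Two ideas are borrowed. We compare a score with a multiple of the optimal score and balance curvature against a first-order term, as Ji et al. (2022) did. We also treat the mean gradient of the loss as a smoothing kernel whose moments govern the bias, in the spirit of Horowitz (1992).

Section 2 describes the classifier and the model. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. The proofs are in the Appendix.

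## 2. Methodology

### 2.1. Functional DWD with scalar covariates

Let $W=(X,Z)$ take values in $L^2(\mathcal I)\times\mathbb R^d$ and have a finite second moment, and let $Y\in\{-1,1\}$. Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ be an RKHS with a continuous kernel on the compact interval $\mathcal I$, where $\mathcal H_0$ has finite dimension. The penalty $J(\beta)$ is the squared norm of the component of $\beta$ in $\mathcal H_1$.

A *score* is a random variable
$$f=\alpha+\int_{\mathcal I}X(t)\beta(t)\,dt+Z^{\mathsf T}\gamma,\qquad \beta\in\mathcal H .$$
It predicts $1$ when $f>0$ and $-1$ otherwise. We write $\operatorname{err}(f)$ for its misclassification probability.

For $0<q<\infty$ we use the DWD loss in the form
$$\ell(v)=\begin{cases}1+1/q-v,&v\le1,\\ v^{-q}/q,&v>1,\end{cases}\qquad w(v)=-\ell'(v)=\max(1,v)^{-q-1}.$$
The loss $V_q$ of Sang et al. (2021) satisfies $\ell(v)=V_q(\tau v)/\tau$ with $\tau=q/(q+1)$. The two losses therefore give the same classifiers after a change of the tuning parameter. Given $n$ independent observations, the functional DWD score $\hat f$ minimizes
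$$n^{-1}\sum_{i=1}^n\ell\{Y_if(W_i)\}+\lambda J(\beta).$$

### 2.2. The model and the population target

We assume that
$$P(Y=1\mid W)=G(sT),\tag{1}$$
where $T$ is a score with variance one, $s>0$ is the signal strength and $G$ is a symmetric distribution function. The Bayes rule is the sign of $T$, and the Bayes error is $R=E\,G(-s|T|)$.

Let $\mathcal A$ be the closure of the set of scores in $L^2(P)$. We write $\|\cdot\|$ for the norm of $\mathcal A$ and for that of its dual. Put $\Phi(f)=E\,\ell(Yf)$, and let $f_q$ be a minimizer of $\Phi$ over $\mathcal A$. The object of study is the limiting excess error
$$\Delta_q=\operatorname{err}(f_q)-R .$$

## 3. Theoretical properties

We use the following conditions.

**(C1)** Every finite family of scores has a log-concave joint law.

**(C2)** $G$ has a symmetric log-concave density, scaled so that $G'(0)=1/4$.

**(C3)** $\pi_0\le P(T>0)\le1-\pi_0$ for some $\pi_0>0$.

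Condition (C1) holds for Gaussian covariates. It also holds when the principal component scores and the scalar covariates are independent with log-concave densities, as in all the simulations of Sang et al. (2021). Condition (C2) covers the logit and probit links, since the scale can be absorbed into $s$. As $G'\le1/4$ and $\log G$ is concave, it gives
$$\tfrac12-\tfrac v4\le G(-v)\le\tfrac12e^{-v/2},\qquad v\ge0.\tag{2}$$

### 3.1. The cubic law

The first result applies to any convex loss $\ell\ge0$ whose left derivative $-w$ satisfies
$$0\le w\le1,\qquad w(1)\ge\tfrac14,\qquad w(0)-w(2)\ge\tfrac13.\tag{3}$$
All the DWD losses, the hinge loss and the logistic loss qualify.

**Theorem 1.** *Assume (C1)–(C3) and (3). For $f\in\mathcal A$ let $\varepsilon(f)=\{\Phi(f)-\inf_{c>0}\Phi(cT)\}_+$. There is a constant $C$, depending only on $\pi_0$, such that*
$$\operatorname{err}(f)\le R+C\{R^3+\varepsilon(f)\}.$$
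*If moreover $\varepsilon(f)=0$ and $R\le1/C$, then $\|f/c-T\|\le CR^2$ for some $c>0$.*

In particular $\Delta_q\le CR^3$ for every $q$. The second assertion is an approximate version of the theorem of Li and Duan (1989) that needs no linearity condition and includes the intercept.

The benchmark in $\varepsilon(f)$ is a multiple of the true score. Hence the theorem applies to $\hat f$ without any smoothness assumption on the misspecified target $f_q$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the quadratic form $\beta\mapsto E(\int X\beta)^2$ on $\mathcal H_1$, and put
$$\mathcal N(\lambda)=1+d+\dim\mathcal H_0+\sum_j\frac{\omega_j}{\omega_j+\lambda}.$$

**Theorem 2.** *Assume (C1)–(C3), and fix the model and $q$. Then $f_q$ exists and is unique. If $\lambda\downarrow0$ and $\mathcal N(\lambda)/n\to0$, then $\hat f$ exists with probability tending to one, $\operatorname{err}(\hat f)\to R+\Delta_q$ in probability, and*
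$$\operatorname{err}(\hat f)\le R+CR^3+O_P\{\lambda+\mathcal N(\lambda)/n\}.$$
*Here $C$ depends only on $\pi_0$, while the $O_P$ term may depend on the model and on $q$.*

If $\omega_j=O(j^{-k})$ with $k>1$, the choice $\lambda=n^{-k/(k+1)}$ makes the last term $O_P(n^{-k/(k+1)})$. This is the prediction rate of Cai and Yuan (2012) for functional linear regression.

### 3.2. Exact orders and the exceptional exponent

Let $p$ be the density of $T$. For $g\in\mathcal A$ put
$$M_g(t)=p(t)\,E(g\mid T=t),\qquad D_t(g)=M_g(t)-M_g(-t).$$
We take the version of $M_g$ that is continuous inside the support of $p$ and zero elsewhere. Each $D_t$ is a bounded linear functional on $\mathcal A$ by Lemma 1 below. We now add a smoothness condition at the decision boundary.

**(C4)** $D_t=t\Lambda_1+t^3\Lambda_3+O(t^5)$ in the dual norm as $t\downarrow0$, for some bounded functionals $\Lambda_1$ and $\Lambda_3$.

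Let $\mathcal A_0$ be the kernel of $\Lambda_1$. On $\mathcal A_0$ define
$$\Gamma_q=\int_0^\infty t^{-q-1}D_t\,dt\quad(q<3),\qquad \Gamma_q=\int_0^\infty t^{-q-1}(D_t-t^3\Lambda_3)\,dt\quad(3<q<5).$$
We also need two moments that involve only the loss and the link:
$$I_k(q,a)=\int_0^\infty v^k\{G(v)w(v/a)-G(-v)\}\,dv,\qquad k=1,3,\quad q>k,\quad a>0.$$

**Theorem 3.** *Assume (C1)–(C4). Fix the law of $W$, the score $T$, the link $G$ and $q$, and let $s\to\infty$, so that $R\to0$.*

*(a) The equations $I_1(q,a)=I_3(q,a)=0$ have exactly one solution $(q^*,a^*)$ with $q^*>3$. If $G$ has kurtosis at least $8/3$, as the logit and probit links do, then $q^*<5$.*

*(b) We have $\Delta_{q^*}=o(R^7)$. Furthermore $\Delta_q=O(\rho_q)$, with $\rho_q$ given in the table. The order is exact, $\Delta_q\asymp\rho_q$, if and only if the functional in the last column does not vanish on $\mathcal A_0$.*

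| Exponent | $\rho_q$ | Functional |
|---|---|---|
| $0<q<1$ | $R^3$ | $\Gamma_q$ |
| $q=1$ | $R^3/\log^2(1/R)$ | $\Gamma_1$ |
| $1<q<3$ | $R^{2q+1}$ | $\Gamma_q$ |
| $q=3$ | $R^7\log^2(1/R)$ | $\Lambda_3$ |
| $q>3,\ q\ne q^*$ | $R^7$ | $\Lambda_3$ |
| $q=q^*<5$ | $R^{2q^*+1}$ | $\Gamma_{q^*}$ |

*(c) Suppose that $D_t$ vanishes on $\mathcal A_0$ for all small $t$. Then $\Delta_q\asymp R^{2q+1}$ for every $q>1$ for which $\int_0^\infty t^{-q-1}D_t\,dt$ does not vanish on $\mathcal A_0$.*

If $\Lambda_3\neq0$ on $\mathcal A_0$, then $\Gamma_q$ is analytic in $q<3$ and diverges as $q\uparrow3$. It therefore vanishes for at most finitely many $q\in(0,3)$. Apart from these values, every exponent is then worse than $q^*$ by an unbounded factor.

Approximate quadrature gives $q^*\approx3.24$ for the logit link and $q^*\approx3.4$ for the probit link. These decimals are not used in the proofs.

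The mechanism is as follows. Along multiples of $T$, the conditional mean of the gradient of the loss is an odd kernel in $T$. The overall scale of the score is free, and optimizing it cancels the first moment of this kernel. The exponent $q$ controls the tail of the kernel, and at $q^*$ the third moment cancels as well.

### 3.3. Sharpness

**Theorem 4.** *Fix $q\in(0,\infty)$.*

*(a) There is $\kappa_q>0$ with the following property. For every link in (C2) and all large $s$, some covariate law satisfying (C1), and (C3) with $\pi_0=1/10$, has $\Delta_q\ge\kappa_qR^3$.*

*(b) Let $G$ be the logit link, and drop (C1) and (C3). Let $\mathcal E_q(R)$ be the supremum of $\operatorname{err}(f_q)$ over all models (1) with Bayes error at most $R$ and all minimizers $f_q$. Then*
$$\mathcal E_q(R)=\{1+o(1)\}\,\frac{R\log(1/R)}{\log\log(1/R)},\qquad R\to0.$$
*The lower bound holds for balanced laws on six points for which $f_q$ is unique.*

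Thus the worst excess error over log-concave laws is cubic for every $q$. For general laws the error is not even within a constant factor of the Bayes error.

## 4. Examples

**Gaussian covariates.** Let $W$ be Gaussian with $ET=\mu\ne0$. Write $g=g_0+g_1T+g'$, where $g'$ is centred and independent of $T$. Then
$$D_t(g)=2p(0)e^{-t^2/2}(g_0\sinh\mu t+g_1t\cosh\mu t).$$
Condition (C4) holds, and $\mathcal A_0=\{g:g_1=-\mu g_0\}$. On this space
$$D_t(g)=-2p(0)g_0\,e^{-t^2/2}(\mu t\cosh\mu t-\sinh\mu t).$$
This has constant sign and a nonzero cubic term. Hence $\Lambda_3\ne0$, and $\Gamma_q\ne0$ for all $q<3$.

A comparison of power series gives $x\cosh x-\sinh x<\tfrac13x^3e^{x^2/10}$ for $x>0$. When $\mu^2\le5$, it follows that $D_t(g)-t^3\Lambda_3(g)$ has constant sign as well, so every row of the table is exact. In this example the slope is recovered up to a factor, and the whole excess error comes from the intercept.

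**Uniform scores.** In the second simulation scenario of Sang et al. (2021) with $\gamma=0$, the logit is
$$S=4\xi_1+V,\qquad V=0.1+4\sum_{j=2}^{50}j^{-3}\xi_j,$$
where the $\xi_j$ are independent and uniform on $(-\sqrt3,\sqrt3)$. We measure $t$ in the units of $S$. Since $|V|<1.6$, the density of $S$ is constant on $(-5,5)$, and $M_{\xi_j}=0$ there for $j\ge2$. Thus $D_t=t\Lambda_1$ for small $t$, and $\xi_2\in\mathcal A_0$. For $t>0$,
$$8\sqrt3\,D_t(\xi_2)=E\{\xi_21(V>t-4\sqrt3)\}-E\{\xi_21(V<4\sqrt3-t)\}\ge0,$$
with strict inequality near $t=4\sqrt3$.

Now multiply $S$ by a growing factor. Theorem 3 shows that $\Delta_q$ has exact order $R^3$ for $q<1$, $R^3/\log^2(1/R)$ for $q=1$, and $R^{2q+1}$ for every $q>1$. For each $q$ the classifier is therefore inconsistent on this design once the signal is strong enough, although its excess error is of much smaller order than $R$.

## 5. Conclusion

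We have quantified the cost of using the DWD loss in a functional binary regression model. For log-concave covariates the cost is at most cubic in the Bayes error, whichever symmetric log-concave link generated the data. For smooth covariate laws it depends sharply on $q$. The classical choice $q=1$ lies at the first transition, and for nondegenerate laws the best order is reached at an exponent determined by the link alone.

The results have limits. The constants are not explicit and depend on the class balance. Theorem 3 concerns the limiting error under a strong signal, so it does not assert that $q^*$ is best at a given sample size. Finding the best $q$ when $n$ and $s$ grow together would require a joint analysis of this bias and the estimation error.

## Appendix

We use three published facts about log-concavity.

* Log-concavity of a law is preserved by affine maps, products and weak limits, and a log-concave law with nonsingular covariance has a log-concave density (Borell, 1974). In particular (C1) extends to $\mathcal A$.
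* Integrating out a variable preserves log-concavity of a function (Prékopa, 1973).
* For $k\le3$, every log-concave density on $\mathbb R^k$ with mean zero and identity covariance is at most $Ce^{-|x|/C}$, with $C$ absolute (see Kim and Samworth, 2016). We call this the envelope bound.

### A.1. Proof of Theorem 1

In this section all constants depend only on $\pi_0$, and $C$ and $\kappa$ may change from line to line. By (C3) and Chebyshev's inequality, $|ET|\le\pi_0^{-1/2}$.

Every $g\in\mathcal A$ can be written as $g=g_0+g_1T+g_2U$, where $U$ is centred, has variance one and is uncorrelated with $T$. When $g_2=0$ we let $U$ be an independent standard normal variable. Then $\|g\|\asymp|g_0|+|g_1|+|g_2|$, and $(T,U)$ has a log-concave density $h(t,x)\le Ce^{-(|t|+|x|)/C}$.

Let $\mathcal U=\{u\in\mathcal A:\operatorname{cov}(u,T)=0\}$. An element of $\mathcal U$ has the form $u=u(U)$ with $u(x)=u_0+u_2x$.

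**Lemma 1.** *There is $r\in(0,1]$ such that the following hold.*

*(a) $h\ge\kappa$ on a square $Q=[-r,r]\times[x_0-r,x_0+r]$ with $|x_0|\le C$. Also $p\ge\kappa$ on $[-r,r]$, and $p\le C$.*

*(b) $\|D_t\|\le C\min(t,e^{-t/C})$ for all $t>0$.*

*(c) $E\{|g|\,1(|T-t|\le|u|)\}\le C\|g\|\|u\|$ for all $g,u\in\mathcal A$ and $t\in\mathbb R$.*

*Proof.* (a) By the envelope bound, the set $\{h<\kappa\}$ has probability at most $\pi_0/2$ when $\kappa$ is small. The convex set $\{h\ge\kappa\}$ lies in a disc of radius $C$ about the origin. By (C3), its area in each of the half-planes $t>0$ and $t<0$ is bounded below.

The inradius of a planar convex set is at least its area divided by its perimeter. So each of the two parts contains a disc of some fixed radius $3r$. By convexity the set contains such a disc centred at a point $(0,x_0)$. Hence $h\ge\kappa$ even on the square of half-side $2r$ about this point. The bounds on $p$ follow by integration.

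(b) The envelope bound gives $|M_g(t)|\le C\|g\|e^{-|t|/C}$. Put $m_\pm(t)=\int(x-x_0)_\pm h(t,x)\,dx$, so that
$$M_g(t)=(g_0+g_1t+g_2x_0)p(t)+g_2\{m_+(t)-m_-(t)\}.$$
The functions $p$, $m_+$ and $m_-$ are log-concave by Prékopa's theorem, and they lie between $\kappa$ and $C$ on $[-2r,2r]$. A concave function that is bounded on $[-2r,2r]$ is Lipschitz on $[-r,r]$. Applying this to the three logarithms shows that $M_g$ is $C\|g\|$-Lipschitz on $[-r,r]$, which proves (b).

(c) The claim is trivial unless $\|u\|$ is small. Write $u=u_0+u_1T+u_2U$ with $|u_1|\le1/2$. Write $g=g_0+g_1T+g_2U+g_3U'$, where $(T-ET,U,U')$ is log-concave with mean zero and identity covariance. On the event $|T-t|\le|u|$ we have
$$|T-t|\le C\|u\|(1+|t|+|U|),\qquad |t|\le C(1+|T|+|U|).$$
By the second inequality and the envelope bound, $|g|$ times the joint density is at most $C\|g\|e^{-(|t|+|U|+|U'|)/C}$ on this event. Integrate first over the interval for $T$ given by the first inequality, and then over $U$ and $U'$. ∎

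**Lemma 2.** *For $u\in\mathcal U$ we have $\operatorname{err}(T+u)-R\le C\min(\|u\|,s\|u\|^2)$. If $s\ge1$ and $s\|u\|\le\kappa$, then $\operatorname{err}(T+u)-R\ge\kappa s\|u\|^2$.*

*Proof.* The excess error is the expectation of $|2G(sT)-1|$ over the event that $T$ lies between $0$ and $-u$. By (2) the integrand is at most $\min(1,s|u|/2)$ on this event. Lemma 1(c) gives the upper bound.

Inequality (2) also gives $|2G(v)-1|\ge|v|/4$ for $|v|\le1$. For small $s\|u\|$ we have $|u(x)|\le\min(r,1/s)$ on $Q$. Restricting the expectation to $Q$ then gives the lower bound $\kappa s\int_{x_0-r}^{x_0+r}u(x)^2dx\ge\kappa s\|u\|^2$. ∎

The negative gradient of $\Phi$ at $cT$ is the functional $F_c(g)=E\{w(cYT)Yg\}$. The function
$$\psi(t)=G(st)w(ct)-G(-st)w(-ct)$$
is odd, so conditioning on $W$ gives
$$F_c=\int_0^\infty\psi(t)D_t\,dt.\tag{4}$$
Put $B(c)=\int_0^rw(ct)\,t\,dt$ and $c_0=4/r$. Since $w$ is nonincreasing, for $c\ge c_0$ we have
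$$B(2c)\ge B(c)/4,\qquad B(c)\ge1/(8c^2),\qquad w(cr)\le CB(c).\tag{5}$$

**Lemma 3.** *There is $\theta_0>0$ such that the following hold for $c\ge c_0$.*

*(a) $\Phi\{c(T+u)\}\ge\Phi(cT)-cF_c(u)+\kappa c\|u\|^2$ for all $u\in\mathcal U$ with $\|u\|\le\theta_0$.*

*(b) $\|F_c\|\le C\{B(c)+s^{-2}\}$ and $F_c(T)\ge\kappa B(c)-Cs^{-2}$.*

*Proof.* (a) Let $\nu=-dw$, so that $\nu([0,2])\ge1/3$. The remainder $\ell(v')-\ell(v)+w(v)(v'-v)$ is nonnegative. For $v'<v$ it is at least $\int_{(v',v)}(z-v')\,\nu(dz)$.

Take $v=cYT$ and $v'=cY(T+u)$. We keep only the event on which $(T,U)\in Q$, $Tu<0$ and $YT>0$. The last condition has conditional probability at least $1/2$. On this event $v=c|T|$ and $v'=c|T|-c|u|$.

Choose $\theta_0$ so that $|u(x)|\le r/2$ on $Q$. For $z\in[0,2]$, the range $z/c<|t|<z/c+|u(x)|$ then lies within $[0,r]$. The integral of $z-c|t|+c|u(x)|$ over this range is $cu(x)^2/2$. By Fubini's theorem and Lemma 1(a), the expected remainder is at least $\kappa c\int_{x_0-r}^{x_0+r}u(x)^2dx\ge\kappa c\|u\|^2$.

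(b) For $t>0$ we have $|\psi(t)|\le w(ct)+G(-st)$. The first bound follows from (2), (4), (5) and Lemma 1(b). For the second, note that
$$F_c(T)=E\{G(s|T|)w(c|T|)|T|\}-E\{G(-s|T|)w(-c|T|)|T|\}.\tag{6}$$
By Lemma 1(a) and (5), the first term lies between $\kappa B(c)$ and $CB(c)$. By (2), the second is at most $Cs^{-2}$. ∎

*Proof of Theorem 1.* By (2) and Lemma 1(a), $R\asymp\min(1,1/s)$. An error never exceeds one, so we may assume that $s$ is large and $\varepsilon=\varepsilon(f)$ is small.

The convex function $c\mapsto\Phi(cT)$ tends to infinity, because $P(YT<0)>0$. Its derivative $-F_c(T)$ is negative at $c=\kappa s$, by Lemma 3(b) and (5). It therefore attains its minimum at some $c_*\ge\kappa s$.

Suppose first that $f$ belongs to the closed set
$$\Omega=\{c(T+u):c\ge c_0,\ u\in\mathcal U,\ \|u\|\le\theta_0\},$$
and put $\theta=\|u\|$. Convexity gives $\Phi(cT)-\Phi(2cT)\ge cF_{2c}(T)$. By Lemma 3(b) and (5), there is a constant $C_1$ such that
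$$\Phi(cT)-\Phi(c_*T)\ge\kappa cb,\qquad b=\{B(c)-C_1s^{-2}\}_+ .$$
We add this to Lemma 3(a) and use $\|F_c\|\le C(b+s^{-2})$, which gives
$$\varepsilon/c\ge\kappa(\theta^2+b)-C\theta(b+s^{-2}).$$
Decrease $\theta_0$ so that $C\theta_0\le\kappa/2$. Then $\theta^2+b\le C(\varepsilon/c+s^{-4})$. By (5),
$$c^{-2}\le C(b+s^{-2})\le C(\varepsilon/c+s^{-2}).$$
It follows that
$$1/c\le C(\varepsilon+1/s),\qquad \theta^2\le C(\varepsilon^2+\varepsilon/s+s^{-4}).\tag{7}$$

Now let $f$ be general, and consider the segment from $c_*T\in\Omega$ to $f$. By convexity, $\varepsilon(\cdot)\le\varepsilon$ along it. By (7), every point of the segment that lies in $\Omega$ has $c\ge2c_0$ and $\theta\le\theta_0/2$, and so is interior to $\Omega$. The segment is connected, so it lies in $\Omega$. Hence (7) holds for $f$.

If $\varepsilon\le1/s$, Lemma 2 bounds the excess error by $Cs\theta^2\le C(\varepsilon+s^{-3})$. Otherwise it bounds it by $C\theta\le C\varepsilon$. The last assertion of the theorem is (7) with $\varepsilon=0$. ∎

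### A.2. Proof of Theorem 2

From here on $\ell$ is the DWD loss. By the envelope bound, the density of a nonconstant $g\in\mathcal A$ is at most $C/\|g\|$ on $[-\|g\|/2,\|g\|/2]$. Hence
$$P(|g|<\delta\|g\|)\le C\delta,\qquad g\in\mathcal A,\ \delta>0.\tag{8}$$
By (2), $\Phi(f)\ge\frac14E\{|f|1(s|T|\le1)\}$. By (8) this is at least a positive multiple of $\|f\|$. Thus $\Phi$ is convex, continuous and coercive, and it has a minimizer $f_q$. The minimizer satisfies
$$E\{w(Yf_q)Yg\}=0,\qquad g\in\mathcal A.\tag{9}$$

Since $E(YT)>0$, equation (9) forces $P(Yf_q>1)>0$. Choose $\delta>0$ such that the event $\{1+\delta\le Yf_q\le1/\delta\}$ has positive probability. Let $f$ and $f'$ lie in a small ball about $f_q$. By Chebyshev's inequality and (8), on at least half of this event both $Yf$ and $Yf'$ lie in $[1,\delta+1/\delta]$ and $|f-f'|\ge\delta'\|f-f'\|$, for a fixed $\delta'>0$. The loss is strongly convex on that interval. So for some $\chi\in(0,1]$,
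$$\Phi(f')\ge\Phi(f)+\Phi'(f)(f'-f)+\chi\|f'-f\|^2\tag{10}$$
throughout the ball. In particular $f_q$ is unique.

Let $\mathcal S_0$ be the finite-dimensional space of unpenalized scores. We parametrize the scores as $f=f_0+\Pi\int X\beta_1$, where $f_0\in\mathcal S_0$, $\beta_1\in\mathcal H_1$, and $\Pi$ projects onto the orthogonal complement of $\mathcal S_0$. We give the parameters the Hilbert norm $\|f\|_\lambda^2=\|f\|^2+\lambda J(\beta_1)$. The projection $\Pi$ can only decrease the eigenvalues $\omega_j$. Hence an orthonormal basis $(e_k)$ for this norm has $\sum_k\|e_k\|^2\le\mathcal N(\lambda)$.

The coercive functional $\Phi_\lambda=\Phi+\lambda J$ has a minimizer $f^\lambda$. The scores are dense in $\mathcal A$, so $\Phi(f^\lambda)\to\Phi(f_q)$. By (10) and convexity, $\|f^\lambda-f_q\|\to0$. For small $\lambda$, inequality (10) therefore gives
$$\Phi_\lambda(f)-\Phi_\lambda(f^\lambda)\ge\chi\|f-f^\lambda\|_\lambda^2$$
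whenever $\|f-f^\lambda\|_\lambda$ is below a fixed radius.

We finish with the convex localization argument of van de Geer (2002). Put $\rho=A\{\mathcal N(\lambda)/n\}^{1/2}$ with $A$ fixed, and let $P_n$ be the empirical measure. The loss is 1-Lipschitz. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the Cauchy–Schwarz inequality give
$$E\sup_{\|f-f^\lambda\|_\lambda\le\rho}\big|(P_n-P)\{\ell(Yf)-\ell(Yf^\lambda)\}\big|\le4\rho\{\mathcal N(\lambda)/n\}^{1/2}=4\rho^2/A .$$
With probability at least $1-8/(\chi A)$, the supremum is at most $\chi\rho^2/2$. On this event the empirical criterion is larger on the boundary of the ball than at its centre. By convexity a minimizer exists and every minimizer lies in the ball. Moreover
$$\Phi(\hat f)\le\Phi_\lambda(f^\lambda)+\chi\rho^2/2\le\Phi(c_*T)+\lambda c_*^2J(\beta_T)+\chi\rho^2/2,$$
where $\beta_T$ is the slope of $T$ and $c_*$ minimizes $\Phi(cT)$. Theorem 1 now gives the stated bound.

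We have also shown that $\|\hat f-f_q\|\to0$ in probability. Since $f_q\neq0$, inequality (8) gives $P(f_q=0)=0$. Hence $\operatorname{err}(\hat f)\to\operatorname{err}(f_q)$ in probability. ∎

### A.3. Proof of Theorem 3

**Lemma 4.** *Assume (C1)–(C3). For large $s$ we have $f_q=c(T+u)$ with $c>0$ and $u\in\mathcal U$. With $\theta=\|u\|$,*
$$\theta\le Cs^{-2},\qquad\Delta_q\asymp s\theta^2,\qquad\theta\asymp\|F_c\|,\qquad|F_c(T)|\le C\theta/s,\qquad B(c)\asymp s^{-2}.$$
*Consequently $c^{-q-1}$ has order $s^{-2}$ for $q<1$, order $s^{-2}/\log s$ for $q=1$, and order $s^{-q-1}$ for $q>1$. All constants depend only on $\pi_0$ and $q$.*

*Proof.* Inequality (7) with $\varepsilon=0$ gives $c\ge\kappa s$ and $\theta\le Cs^{-2}$. Lemma 2 then gives $\Delta_q\asymp s\theta^2$. Since $\Phi(f_q)\le\Phi(cT)$, Lemma 3(a) gives $\kappa\theta\le\|F_c\|$.

For the reverse inequality, (9) shows that $F_c(g)=E[\{w(cYT)-w(Yf_q)\}Yg]$. The measure $\nu=-dw$ is a probability measure on $[1,\infty)$ with mean $1+1/q$, and
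$$|w(cYT)-w(Yf_q)|\le\sum_\pm\int1(|T\pm z/c|\le|u|)\,\nu(dz).$$
Lemma 1(c) yields $\|F_c\|\le C\theta$. On the events in this sum we have $|T|\le z/c+|u|$. The same lemma therefore yields $|F_c(T)|\le C\theta(1/c+\theta)\le C\theta/s$.

Thus the two terms in (6) differ by $O(s^{-3})$. The first has order $B(c)$. The second has order $s^{-2}$, by (2) and Lemma 1(a). So $B(c)\asymp s^{-2}$. Finally, direct integration shows that $B(c)$ has order $c^{-q-1}$, $c^{-2}\log c$ or $c^{-2}$ according as $q<1$, $q=1$ or $q>1$. ∎

*Proof of part (a).* We have
$$\partial_aI_k(q,a)=(q+1)a^q\int_a^\infty v^{k-q-1}G(v)\,dv>0.$$
For $q>1$, the function $I_1(q,\cdot)$ increases from a negative value to infinity. It therefore has a unique zero $a_q$, which is continuous in $q$. Put $H(q)=I_3(q,a_q)$ for $q>3$.

We claim that $H$ is strictly decreasing. Let $3<q<q'$, and put $\delta(v)=w_q(v/a_q)-w_{q'}(v/a_{q'})$, where the subscript shows the exponent. Then $\int_0^\infty vG(v)\delta(v)\,dv=0$. This forces $a_q<a_{q'}$, since otherwise $\delta$ would be nonnegative and not identically zero. On logarithmic axes, each of the two weights is constant and then linear. So for some $v_0$ we have $\delta\le0$ below $v_0$ and $\delta>0$ above it. Hence
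$$H(q)-H(q')=\int_0^\infty(v^2-v_0^2)\,vG(v)\delta(v)\,dv>0 .$$

Let $\sigma_2$ and $\sigma_4$ be the second and fourth moments of $G$. Then $\int_0^\infty vG(-v)\,dv=\sigma_2/4$ and $\int_0^\infty v^3G(-v)\,dv=\sigma_4/8$. Also
$$\int_0^\infty v^kw(v/a)\,dv=\frac{(q+1)a^{k+1}}{(k+1)(q-k)},$$
and $1/2\le G\le1$ on the positive axis. It follows that $H(q)\to\infty$ as $q\downarrow3$, and that $a_q^2\le\sigma_2(q-1)/(q+1)$.

As $q\to\infty$, $a_q$ increases to a finite limit $a_\infty$. The expression in braces in the definition of $I_k$ tends to $\varphi(v)=G(v)1(v<a_\infty)-G(-v)$. This function is positive below $a_\infty$, nonpositive above it, and satisfies $\int_0^\infty v\varphi=0$. By dominated convergence,
$$H(q)\to\int_0^\infty(v^2-a_\infty^2)\,v\varphi(v)\,dv<0.$$
So $H$ has exactly one zero $q^*$.

Finally, $H(5)<\tfrac34a_5^4-\sigma_4/8\le\sigma_2^2/3-\sigma_4/8$. Hence $q^*<5$ whenever $\sigma_4\ge8\sigma_2^2/3$. ∎

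*Proof of parts (b) and (c).* Constants may now depend on the fixed model. Since $\Lambda_1(T)=2p(0)>0$, we have $\mathcal A=\mathcal A_0\oplus\mathbb RT$. Lemma 4 gives $F_c(T)=O(\theta/s)$, so $\theta\asymp\|F_c\|_0$, where $\|\cdot\|_0$ denotes the norm of the restriction to $\mathcal A_0$. Therefore
$$\Delta_q\asymp s\|F_c\|_0^2,\qquad R\asymp1/s.\tag{11}$$
It remains to expand (4) on $\mathcal A_0$. For $t>0$ we have $\|D_t\|_0\le Ct^3$ and
$$\psi(t)=w(ct)-G(-st)\{1+w(ct)\}.\tag{12}$$
The second term of (12) contributes $O(s^{-4})$ to (4).

*The case $q<3$.* The function $c^{q+1}w(ct)$ increases to $t^{-q-1}$ as $c\to\infty$. Also $s^{-4}=o(c^{-q-1})$ by Lemma 4. Dominated convergence gives $F_c=c^{-q-1}\{\Gamma_q+o(1)\}$ on $\mathcal A_0$.

*The case $q=3$.* Here $c\asymp s$, and (C4) gives $F_c=c^{-4}\{\Lambda_3\log c+O(1)\}$ on $\mathcal A_0$.

*The case $q>3$.* By Lemma 4, $a=s/c$ stays in a compact subset of $(0,\infty)$. We substitute $v=st$ in (4) and use $D_t(T)=t\Lambda_1(T)+O(t^3)$. This gives
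$$s^2F_c(T)=\Lambda_1(T)I_1(q,a)+O(s^{-2}).$$
Since $F_c(T)=O(\theta/s)$ and $\partial_aI_1>0$, we obtain
$$a-a_q=O(s\theta+s^{-2})=o(1).\tag{13}$$
The same substitution and dominated convergence give $s^4F_c\to H(q)\Lambda_3$ on $\mathcal A_0$. In particular $\Delta_{q^*}=o(R^7)$.

*The case $q=q^*<5$.* The previous case gives $\theta=O(s^{-4})$. By (13), $a-a_q=O(s^{-2})$, and so $I_3(q,a)=O(s^{-2})$. On $\mathcal A_0$ write
$$F_c=s^{-4}I_3(q,a)\Lambda_3+\int_0^\infty\psi(t)(D_t-t^3\Lambda_3)\,dt .$$
The first term is $O(s^{-6})$. In the integral, $\|D_t-t^3\Lambda_3\|_0\le C\min(t^5,t^3)$. The second term of (12) thus contributes $O(s^{-6})$, and dominated convergence applies to the first. Since $s^{-6}=o(c^{-q-1})$, we get $F_c=c^{-q-1}\{\Gamma_q+o(1)\}$.

Inserting these four expansions into (11) and using Lemma 4 proves (b).

Under the hypothesis of (c), the second term of (12) contributes an exponentially small amount. For large $s$ the first contributes exactly $c^{-q-1}\int_0^\infty t^{-q-1}D_t\,dt$. Relation (11) and Lemma 4 complete the proof. ∎

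### A.4. Proof of Theorem 4

*Part (a).* Fix $b\ge1$ and let $s$ be large. Let $T$ have density proportional to $\exp\{-(t-b/s)_+\}$ on $[-L,L]$. Its variance lies between $L^2/24$ and $L^2$, so some $L\in[1,5]$ makes the variance one. Then $1/10\le P(T>0)\le1/2$ and $1/10\le p(0)\le1$. Take $X=T\phi$ for a fixed nonzero $\phi\in\mathcal H$, with no scalar covariates. Conditions (C1) and (C3) hold, and the constants of Lemma 4 do not depend on $b$.

For the constant score $1$ and $0<t<L$, we have $-D_t(1)=p(0)[1-\exp\{-(t-b/s)_+\}]$. By (2) and (4),
$$-F_c(1)\ge\kappa\int_{2b/s}^rw(ct)\,t\,dt-2e^{-b/2}s^{-2}.$$
If $q>1$, then $c\asymp s$, and the range $[2b/s,4b/s]$ contributes at least $\kappa b^{1-q}s^{-2}$ to the integral. If $q\le1$, then $c/s\to\infty$, and the integral equals $B(c)-o(s^{-2})\ge\kappa s^{-2}$.

In either case, a large fixed $b$ gives $|F_c(1)|\ge\kappa s^{-2}$ for all large $s$, where $\kappa$ depends only on $q$. By Lemma 4, $\Delta_q\ge\kappa s^{-3}\ge\kappa_qR^3$. ∎

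*Part (b), upper bound.* The first step is a population analogue of the perceptron mistake bound (see Freund and Schapire, 1999). Put $S=sT$. Every minimizer satisfies (9), and $w=1$ on $(-\infty,0]$. So for any $t>0$,
$$\operatorname{err}(f_q)\le E\,w(Yf_q)=E\{w(Yf_q)(1-YS/t)\}\le E(1-YS/t)_+ .$$
Let $\zeta=G(-|S|)$, so that $E\zeta\le R$. For the logit link, $G(|S|)=\zeta e^{|S|}$ and $|S|\le\log(1/\zeta)$. Also $e^v(1-v/t)\le e^{t-1}/t$ for all $v$. For $R\le1/e$, Jensen's inequality gives
$$E(1-YS/t)_+\le E\Big[\zeta\Big\{\frac{e^{t-1}}t+1+\frac{\log(1/\zeta)}t\Big\}\Big]\le R\Big\{\frac{e^{t-1}}t+1+\frac{\log(1/R)}t\Big\}.$$
The choice $e^t=\log(1/R)/\log\log(1/R)$ proves the upper bound.

*Part (b), lower bound.* For a large real $k$ put
$$t_1=\log k,\qquad t_2=k,\qquad t_3=k+\sqrt k .$$
Let $y_1=-1$, and define $y_2,y_3>1$ by $w(y_2)=e^{-t_2}/k$ and $w(y_3)=2e^{-t_3}$. Then $y_2/y_3\to0$ and $k/y_3\to0$.

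The covariate will be a pair $(S,f)$, which may be taken as two coordinates of a curve, with $S$ the logit. It takes each of the values $\pm(t_i,y_i)$ with probability $m_i/2$. The numbers $\psi_i=G(t_i)w(y_i)-G(-t_i)w(-y_i)$ are
$$\psi_1=1-o(1),\qquad\psi_2=-(1-1/k)G(-t_2),\qquad\psi_3=G(-t_3).$$
Let $b_2=1$, and solve $b_1t_1+b_3t_3=t_2$ and $b_1y_1+b_3y_3=y_2$. This gives
$$0<b_3=\frac{t_2+t_1y_2}{t_3+t_1y_3}\to0,\qquad b_1\sim\frac k{\log k}.$$
Set $m_i=Nb_i/|\psi_i|$, where $N$ makes the masses sum to one. Then $\log(1/N)\sim k$.

The score $f$ satisfies (9) for $g=S$ and $g=f$ by construction, and for $g=1$ by symmetry. It therefore minimizes $\Phi$. The loss is strictly convex at $y_2$ and $y_3$, so any other minimizer agrees with $f$ at $\pm(t_2,y_2)$ and $\pm(t_3,y_3)$. These four points affinely span the plane, so the minimizer is unique.

The Bayes error is
$$R=\sum_im_iG(-t_i)=N\{O(b_1/k)+(1-1/k)^{-1}+b_3\}\sim N.$$
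At $\pm(t_1,y_1)$ the score $f$ has the wrong sign. Hence
$$\operatorname{err}(f)\ge m_1G(t_1)\sim\frac{Nk}{\log k}\sim\frac{R\log(1/R)}{\log\log(1/R)}.$$
The Bayes error is continuous in $k$ and tends to zero, so every small value of $R$ is attained. ∎
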